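# A One-Step Analysis of the Count-Min Sketch on Skewed Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Item frequencies in data streams often follow a Zipf law. Cormode and Muthukrishnan proved that, for nonnegative Zipf counts with parameter $z$, a Count-Min sketch with $O(\varepsilon^{-\min\{1,1/z\}}\ln 1/\delta)$ counters answers any given point query to within an $\varepsilon$ fraction of the total count, with probability at least $1-\delta$.

We prove this theorem from one termwise inequality and one use of Markov's inequality. The proof needs no conditioning, union bound, integral, or estimate of the Zipf normalizing constant. It treats every $z>0$ and every support size at once, with an absolute constant and pairwise-independent hashing. For fixed $z>1$, the same method reduces the width needed by their second moment estimator from $O(\varepsilon^{-2/(1+z)})$ to $O(\varepsilon^{-1/z}\ln(2/\varepsilon))$.

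**Keywords:** data streams, Count-Min sketch, Zipf distribution, point queries, truncation.

## 1 Introduction

Routers, search engines and text processing systems see too many distinct items to keep a counter for each. The Count-Min (CM) sketch [5] lets items share counters. On arbitrary nonnegative data, rows of width $O(1/\varepsilon)$ keep the resulting error to an $\varepsilon$ fraction of the total count. The main theorem of Cormode and Muthukrishnan [6, Theorem 5.1] says that on Zipf data with $z>1$, width $O(\varepsilon^{-1/z})$ is enough.

The earlier proofs known to us analyze two ways in which a row can fail: the queried item meets a large item, or it meets too much weight from small ones. They then estimate the tail of the Zipf law and balance the two failure probabilities. Our contributions are these.

1. We give a simpler proof of the full theorem, for the same sketch and under the same assumptions. Frequencies are measured in units of the permitted error and capped at 1. The capped frequencies lie below $k=\lceil\varepsilon^{-1/z}\rceil$ copies of the sequence $1,f_1,f_2,\ldots$, where the $f_r$ are the Zipf probabilities. That sequence sums to 2, so no Zipf sum has to be estimated.

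2. As a by-product, we apply the cap to pairs of items. For Zipf data with fixed $z>1$, this improves the exponent in the bound of [6, Theorem 6.1] for estimating the second frequency moment.

The space lower bound in [6] is a separate theorem, which we do not revisit.

### 1.1 Map.

Sections 2 and 3 fix the model and the sketch. Section 4 defines Zipf data and reviews earlier analyses. The main proof is in Section 5.1 and uses only these definitions. Section 6 treats the second moment.

## 2 Model and Queries

A stream of updates $(i,c)$ builds a vector $\boldsymbol a$ from zero, each update adding $c$ to $a_i$. Updates may have either sign. As in [6], the counts $a_i$ are nonnegative, and the stream and the query do not depend on the sketch's random choices. We assume $\boldsymbol a\neq\boldsymbol 0$, $0<\varepsilon<1$ and $0<\delta\le\frac12$, and we measure space in counters. Each query must succeed with probability at least $1-\delta$.

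- **Point query.** Given $i$, estimate $a_i$ with additive error at most $\varepsilon\|\boldsymbol a\|_1$.
- **Second frequency moment.** Estimate $\|\boldsymbol a\|_2^2$ with relative error at most $\varepsilon$.

## 3 The CM Sketch

The sketch [5] has $d$ rows of $w$ counters. Row $j$ has its own hash function $h_j$ into $\{1,\ldots,w\}$, drawn independently of the others. We need only the following consequence of pairwise independence:

$$\Pr[h_j(r)=h_j(i)]\le 1/w\qquad\text{for } r\ne i. \tag{3.1}$$

**Update and Query Procedure.** The update $(i,c)$ adds $c$ to $count[j,h_j(i)]$ in every row $j$. A point query returns $\hat a_i=\min_j count[j,h_j(i)]$. The error of row $j$ is the total count of the other items that $h_j$ sends to $h_j(i)$. In particular, $\hat a_i\ge a_i$.

## 4 Skew in Data Stream Distributions

Property (3.1) survives any renaming of the items, so in the analysis we name them by rank. The vector $\boldsymbol a$ is *Zipf with parameter $z>0$* if its nonzero entries are

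$$a_r=\|\boldsymbol a\|_1f_r,\qquad f_r=c_z r^{-z},\qquad 1\le r\le U,$$

where $c_z$ is chosen so that $\sum_{r=1}^U f_r=1$. When $z>1$ we allow $U=\infty$. There may be further items of count zero, and these may also be queried.

**Related work on Skewed Streams.** Treating collisions with the largest items separately goes back at least to Charikar, Chen and Farach-Colton [4], and [6] applies this idea to the CM sketch. Ben Mazziane, Alouf and Neglia [2, Proposition 1] carry out the same argument for i.i.d. streams with arbitrary item probabilities. Aamand, Indyk and Vakilian [1] obtain tight bounds on the expected error for Zipf data, using hash functions with more independence.

For streams without deletions, Metwally, Agrawal and El Abbadi [7] and Berinde, Cormode, Indyk and Strauss [3] show that counter-based algorithms need only $O(\varepsilon^{-1/z})$ counters when $z\ge1$. These results concern other algorithms and do not cover the model of Section 2.

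Our ingredients have precedents. Truncating summands before taking expectations is a classical device in probability, and comparing a decreasing series with itself in blocks is the idea of Cauchy's condensation test. As we recall them, the tail calculations in [3, 7] already rescale the rank to cancel the normalizing constant. Inequality (5.1) below is a termwise form of that rescaling. Our contribution is to combine it with the cap, so that one inequality replaces both the two-event analysis and the tail calculation.

## 5 Point Queries

### 5.1 Upper Bounds

An item large enough to spoil a row by itself does no further harm by being larger, so its weight can be capped at the permitted error. On Zipf data, dividing the frequencies by $\varepsilon$ has the same effect as dividing the ranks by $\varepsilon^{-1/z}$. These two observations make up the proof.

**THEOREM 5.1.** *Let $\boldsymbol a$ be Zipf with parameter $z>0$, and put $k=\lceil\varepsilon^{-1/z}\rceil$ and $B=\min\{1/\varepsilon,\,2k\}$. For each item $i$, a CM sketch of width $w$ and depth $d$ satisfies*

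$$\Pr\big[\hat a_i-a_i\ge\varepsilon\|\boldsymbol a\|_1\big]\le (B/w)^d .$$

*Hence $w=\lceil eB\rceil$ and $d=\lceil\ln 1/\delta\rceil$ give error at most $\varepsilon\|\boldsymbol a\|_1$ with probability at least $1-\delta$. The space is $O(\varepsilon^{-\min\{1,1/z\}}\ln 1/\delta)$, with a constant independent of $z$ and $U$.*

*Proof.* Put $b_r=\min\{1,f_r/\varepsilon\}$ for $1\le r\le U$, and write $f_0=1$. Then

$$b_r\le f_{\lfloor r/k\rfloor}. \tag{5.1}$$

Indeed, this is trivial if $m=\lfloor r/k\rfloor$ is zero, and otherwise $f_r\le f_{km}=k^{-z}f_m\le\varepsilon f_m$. Each value of $m$ arises from at most $k$ ranks, so

$$\sum_r b_r\le k\,(f_0+f_1+f_2+\cdots)=2k.$$

Also $\sum_r b_r\le\sum_{r\ge1} f_r/\varepsilon=1/\varepsilon$. Thus $\sum_r b_r\le B$.

Let $S$ be the set of ranks $r\ne i$ that collide with $i$ in a given row. The row's error reaches $\varepsilon\|\boldsymbol a\|_1$ exactly when $\sum_{r\in S}f_r/\varepsilon\ge1$. A sum of nonnegative terms that reaches 1 still does so when each term is capped at 1. By Markov's inequality and (3.1), the row therefore fails with probability at most

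$$\Pr\Big[\sum_{r\in S}b_r\ge1\Big]\le\mathsf E\sum_{r\in S}b_r\le\frac1w\sum_r b_r\le\frac Bw. \tag{5.2}$$

The minimum fails only if all $d$ independent rows fail. □

### 5.2 Comparison with Earlier Proofs

The proof in [6] has four components before the rows are combined.

| Component in [6] | Replacement |
|---|---|
| A union bound over collisions with the largest items | Absorbed by the cap |
| Markov's inequality for the remaining items, balanced against that union bound | The single expectation (5.2) |
| Integral estimates for the Zipf tail and for $c_z$ (Facts 4.2 and 4.1 there) | The termwise bound (5.1) |
| An appeal to [5] when $z\le1$ | The same argument, through $b_r\le f_r/\varepsilon$ |

Nothing is lost in the constants. Width $3k$ gives failure probability at most $(2/3)^d$, as in [6]. Nor is the bound stronger than a split can give, since

$$\sum_r b_r=\min_{t\ge0}\Big(t+\frac1\varepsilon\sum_{r>t}f_r\Big).$$

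The cap attains the value of the best split without our having to choose one.

Two technical points also disappear. First, conditioning on the absence of large collisions can change the other collision probabilities, which is why [2] has $w-k$ in a denominator. Second, the estimate $c_z\le z-1$ in [6, Fact 4.1] holds for $U=\infty$ but fails for finite $U$ and $z$ near 1, because $c_z\ge1/U$. Both points can be handled within the older argument, but neither arises here.

### 5.3 Zipf-like and Signed Data

Two extensions are mentioned without proof in [6]. Both follow from (5.2).

**Zipf-like data.** Let $z>1$, and suppose only that the sorted relative frequencies satisfy $\sum_{r>t}f_r\le Ct^{1-z}$ for all integers $t\ge1$. Then

$$\sum_r b_r\le k+Ck^{1-z}/\varepsilon\le(1+C)k,$$

so the probability bound of Theorem 5.1 holds with $B=\min\{1/\varepsilon,(1+C)k\}$.

**Signed counts.** Suppose that counts may be negative and that their absolute values are Zipf. The absolute error of a row is at most $\|\boldsymbol a\|_1\sum_{r\in S}f_r$. With $w\ge16B$, each row therefore fails with probability at most $1/16$. Take $d$ odd and return the median of the row estimates. This fails only if more than half the rows fail, which has probability at most $2^d\,16^{-d/2}=2^{-d}$.

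## 6 Second Frequency Moment Estimation

The estimator called CM$^+$ in [6] approximates $\|\boldsymbol a\|_2^2$ by

$$\hat F=\min_j\sum_{l=1}^w count[j,l]^2 .$$

The analysis there requires the $\sqrt w$ largest items to occupy distinct counters, and arrives at width $O(\varepsilon^{-2/(1+z)})$ for fixed $z>1$. Many collisions among those items are harmless, however. Capping charges each pair only for the error that it can cause.

**THEOREM 6.1.** *Let $\boldsymbol a$ be Zipf with parameter $z>1$, and put $k=\lceil\varepsilon^{-1/z}\rceil$ and $q=z/(z-1)$. Then $\hat F\ge\|\boldsymbol a\|_2^2$, and*

$$\Pr\big[\hat F\ge(1+\varepsilon)\|\boldsymbol a\|_2^2\big]\le\Big(\frac{qk(q+\ln k)}{w}\Big)^d .$$

*For fixed $z>1$, space $O(\varepsilon^{-1/z}\ln(2/\varepsilon)\ln1/\delta)$ therefore gives relative error at most $\varepsilon$ with probability at least $1-\delta$.*

*Proof.* A row's sum of squares exceeds $\|\boldsymbol a\|_2^2$ by the sum of $a_ra_s$ over the ordered pairs $r\ne s$ that collide. Since $\|\boldsymbol a\|_2\ge a_1$,

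$$\frac{a_ra_s}{\varepsilon\|\boldsymbol a\|_2^2}\le\frac{(rs)^{-z}}{\varepsilon}\le\Big(\frac k{rs}\Big)^z .$$

Capping at 1 as in (5.2), the row fails with probability at most $T/w$, where

$$T=\sum_{r,s\ge1}\min\Big\{1,\Big(\frac k{rs}\Big)^z\Big\}.$$

For $x>0$, monotonicity gives

$$\sum_{s\ge1}\min\{1,(x/s)^z\}\le\int_0^\infty\min\{1,(x/t)^z\}\,dt=qx .$$

The case $x=1$ shows that $\sum_s s^{-z}\le q$, so the left side is also at most $qx^z$. Put $x=k/r$, and use the first bound for $r\le k$ and the second for $r>k$:

$$T\le q\sum_{r\le k}\frac kr+q\sum_{r>k}\Big(\frac kr\Big)^z\le qk(1+\ln k)+\frac{qk}{z-1}=qk(q+\ln k).$$

Independence of the rows completes the proof. □

Since $1/z<2/(1+z)$ for $z>1$, the improvement is polynomial in $1/\varepsilon$. At $z=2$, for example, the width falls from $O(\varepsilon^{-2/3})$ to $O(\varepsilon^{-1/2}\ln(2/\varepsilon))$. We make no claim that this bound is optimal.

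## 7 Conclusions

The point query theorem for Zipf streams follows by applying the original first moment analysis of the CM sketch to capped frequencies. The only properties of the Zipf law that it uses are that the frequencies decrease, sum to one, and satisfy $f_{km}\le k^{-z}f_m$. The cap applies whenever the error is a sum of nonnegative collision terms, and for the second moment with fixed $z>1$ it gives a better exponent than the analysis in [6].
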